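\documentclass{article}
\usepackage{mathptmx,fullpage,parskip}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newcommand{\inner}[1]{\langle #1 \rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\nz}{\tilde{d}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Bandwidth-Free Explicit Features for the Gaussian Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Explicit approximations of the Gaussian kernel deteriorate as the bandwidth
shrinks. We show that this need not happen if the features only have to
reproduce the \emph{decisions} of the kernel classifier. Every data set which
the Gaussian kernel separates with margin $\gamma$ is separated by Taylor
features of degree $O(1/\gamma^2)$, whatever the bandwidth, radius and
dimension, and this order is optimal. A fixed set of $\mathrm{poly}(d/\gamma)$
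polynomial features also separates all such data sets in $\R^d$. On a bounded
domain, the smallest number of features which does so, for all bandwidths at
once, is $d/\gamma^2$ up to factors logarithmic in $d/\gamma$.
\end{abstract}

\section{Introduction}

An explicit feature map lets one train a Gaussian kernel classifier with a
linear solver. \citet{CotterKeSr11} compared two such maps: the random Fourier
features of \citet{RahimiRe07}, and ``Taylor features'', which are scaled
monomials obtained by truncating the series of the exponential. They found that
Taylor features are often the cheaper of the two on sparse data. They also
found, both in their bounds and on the Cov1 data set, that the two maps break
down when the bandwidth $\sigma$ is small relative to the radius $R$ of the
data. For Taylor features, the degree needed to approximate the kernel grows
like $R^2/\sigma^2$.

There is something odd about this. The bandwidth enters the Taylor features only
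through a positive factor for each degree and a positive factor for each
example. Neither changes which labelings are linearly separable. Thus the
classifiers available at a given degree are the same for every $\sigma$, while
the degree said to be required tends to infinity as $\sigma\to0$. In this paper
we ask whether that growth is real. \emph{What degree, and how many features,
are needed to separate every data set which the Gaussian kernel separates with
margin $\gamma$, when the bandwidth is arbitrary?}

It is not obvious that the answers are finite, since no fixed number of features
can approximate even one Gaussian kernel on domains of unbounded radius. We show
that the degree is $\Theta(1/\gamma^2)$ (Section~\ref{sec:taylor}). We then take
monomials in pairs of random projections, rather than in all the coordinates.
For inputs with $\nz$ nonzeros, this gives a bandwidth-free map which can be
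computed in time $\mathrm{poly}(\nz\log(2d)/\gamma)$
(Section~\ref{sec:projected}). Finally, we determine the optimal number of
features, which is $d/\gamma^2$ up to logarithmic factors
(Section~\ref{sec:number}). None of these bounds involves $R$ or $\sigma$. Our
maps preserve separability but not the margin, and we show in
Section~\ref{sec:approximation} that this loss is unavoidable.

{\bf Related Work}
The uniform guarantees that we know of all grow with $R/\sigma$. Random Fourier
features reach error $\epsilon$ with $O(d\epsilon^{-2}\log(2+R/\sigma))$
features \citep{SriperumbudurSz15}. \citet{AggarwalAl22} found the optimal degree
for approximating the exponential on an interval, which at constant accuracy is
of order $R/\sigma$. The recent near-linear time features of
\citet{MahabadiSiWa26} have no dependence on $R$, but their guarantee is for one
bandwidth and one pair of points at a time.

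The quantity studied in Section~\ref{sec:number} is known as dimension
complexity, or sign-rank. Random projection bounds it by $1/\gamma^2$ times the
logarithm of the sizes of the domain and the class
\citep{ArriagaVe99,BenDavidEiSi02}, which is infinite here. \citet{KamathMoSr20}
remove the logarithm by drawing the map at random, for a given kernel, and
allowing a fraction of errors. We use a single map and allow no errors. We are
not aware of an earlier finite bound for the class of large-margin Gaussian
classifiers of all bandwidths.

Several of our tools are borrowed. Clearing the denominators of a rational
approximation to obtain a sign representation is due to \citet{BeigelReSp95},
and reciprocals of Taylor sums were used to approximate $e^{-t}$ on $[0,\infty)$
by \citet{CodyMeVa69}. Together with the perceptron bound, these ideas already
give degree $O(\gamma^{-2}\log(1/\gamma))$, although we have not seen this
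stated. To remove the logarithm we expand around cluster centers, as do
\citet{YangDuDa04}. Section~\ref{sec:number} uses shifted grids \citep{Chan98},
roundings with few local values \citep{HozaKl18}, a sum over widely spaced scales
\citep{Assouad83}, and generic linear maps in the manner of \citet{GoosHaImSo25}.
Our lower bound on the number of features applies the Borsuk--Ulam argument of
\citet{HatamiHoMe23} to many spheres at once; see \citet{FrickHoVa26} for a
general treatment of that method.

\section{Margins and Separation}\label{sec:prelim}

Throughout, $0<\gamma\le1/4$ and $L=\log(2d/\gamma)$, and all implied constants
are absolute. A \emph{data set} is a finite set $S\subset\R^d$ with labels
$y(x)\in\{\pm1\}$. A map $\psi$ \emph{separates} $S$ if there is a vector $v$
with $y(x)\inner{v,\psi(x)}>0$ for all $x\in S$. For a kernel $\kappa$ with
$\kappa(x,x)=1$ and feature map $\phi$, the \emph{margin} of $S$ is
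$\max_{\|v\|\le1}\min_{x\in S}y(x)\inner{v,\phi(x)}$. We call $S$
\emph{$\gamma$-separable} if, for \emph{some} $\sigma>0$, it has margin at least
$\gamma$ under the Gaussian kernel
\[
K_\sigma(x,x')=e^{-\|x-x'\|^2/2\sigma^2}.
\]

We will also use the dual forms of these definitions. Call $\mu:S\to\R$
\emph{aligned} if $y(x)\mu(x)\ge0$ for all $x$, and write
$\psi(\mu)=\sum_x\mu(x)\psi(x)$. By convex duality, $\psi$ separates $S$ if and
only if $\psi(\mu)\neq0$ for every nonzero aligned $\mu$, and the margin of $S$
is
\begin{equation}\label{eq:dual}
\min\{\|\phi(\mu)\| : \mu\text{ aligned},\ \|\mu\|_1=1\}.
\end{equation}
Passing to a subset never decreases the margin. The following is the perceptron
bound of \citet{Novikoff62}.

\begin{lemma}\label{lem:perceptron}
If $S$ has margin at least $\gamma$ under $K_\sigma$, then there are
$M\le3/\gamma^2$ points $x_1,\dots,x_M\in S$, possibly repeated, such that
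$g(x)=\sum_j y(x_j)K_\sigma(x_j,x)$ satisfies $y(x)g(x)\ge1$ on $S$.
\end{lemma}
\begin{proof}
Start from $g=0$, and add $y(x)K_\sigma(x,\cdot)$ whenever $y(x)g(x)<1$. Each
step increases $\|g\|^2$ by at most $3$, and increases the inner product of $g$
with the optimal unit vector by at least $\gamma$. After $M$ steps,
$\gamma M\le\sqrt{3M}$.
\end{proof}

\section{Taylor Features}\label{sec:taylor}

Up to nonzero constants, the Taylor features of degree $r$ are the monomials of
degree at most $r$, multiplied by $e^{-\|x\|^2/2\sigma^2}$. They therefore
separate $S$ exactly when some polynomial of degree at most $r$ has sign $y$ on
$S$.

\begin{theorem}\label{thm:degree}
In every dimension, every $\gamma$-separable data set is separated by the Taylor
features of degree $O(1/\gamma^2)$. Degree $\lceil1/\gamma^2\rceil-2$ is
necessary even when $d=1$.
\end{theorem}

On a vector with $\nz$ nonzeros, these features cost $\binom{\nz+r}{r}$
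operations \citep{CotterKeSr11}. For a fixed margin, this is a polynomial in
$\nz$ whose exponent does not depend on the bandwidth.

The proof approximates a sum of $M$ Gaussians on all of $\R^d$ by a rational
function of degree $O(M)$. We begin with one Gaussian. Write
$e_k(t)=\sum_{i\le k}t^i/i!$.

\begin{lemma}\label{lem:local}
Let $m$ be a positive integer, $k=32m$ and $\|c\|\le\sqrt m/2$. For all
$x\in\R^d$:
\[
\left|e^{-\|c\|^2}\frac{e_k(2\inner{x,c})}{e_k(\|x\|^2)}-e^{-\|x-c\|^2}\right|
\le4\max\left\{2,\frac{\|x\|}{\sqrt m}\right\}^{-m}.
\]
\end{lemma}
\begin{proof}
Put $u=\|x\|^2$, $v=2\inner{x,c}$ and $G=e^{-\|x-c\|^2}$, so that
$|v|\le\sqrt{mu}$.

Suppose that $u\le4m$. Then $u,|v|\le k/8$, and on this range
$|e^t-e_k(t)|\le8^{-k}e^k\le2^{-k}$. The difference to be bounded is
\[
\frac{e^{-\|c\|^2}(e_k(v)-e^v)+G\,(e^u-e_k(u))}{e_k(u)},
\]
which is at most $2^{1-k}$ in absolute value.

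Now suppose that $u>4m$, and let $\theta=\sqrt{m/u}<1/2$. Then
$|e_k(v)|\le\sum_{i\le k}\theta^iu^i/i!$. The terms with $i\ge m$ add up to at
most $\theta^me_k(u)$. For $i<m$ we have:
\[
\frac{u^i}{i!}\le\left(\frac{2m}{u}\right)^{2m-i}\frac{u^{2m}}{(2m)!}
\le\theta^me_k(u),
\]
so these terms add up to at most $2\theta^me_k(u)$. The rational function is thus
at most $3\theta^m$ in absolute value. Also $\|x-c\|\ge\frac34\sqrt u$, so
$G\le e^{-u/2}\le\theta^m$.
\end{proof}

A constant degree per Gaussian is enough when the centers are spread out, because
the errors then decay and can be summed. When many centers are close together we
need higher accuracy, but they can share a denominator.

\begin{lemma}\label{lem:rational}
For any $x_1,\dots,x_M\in\R^d$ and $\alpha_1,\dots,\alpha_M\in[-1,1]$, there are
polynomials $P$ and $Q>0$ of degree at most $4160M$ such that
$|\sum_j\alpha_je^{-\|x-x_j\|^2}-P(x)/Q(x)|\le1/2$ for all $x\in\R^d$.
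\end{lemma}
\begin{proof}
Let $n(j,m)$ be the number of indices $l$ with $\|x_l-x_j\|\le\sqrt m/4$. Let
$m_j$ be the largest integer $m$ with $n(j,m)\ge m/65$, so that
$65\le m_j\le65M$. Go through the closed balls with centers $x_j$ and radii
$\sqrt{m_j}/4$ in order of decreasing radius, keeping each one which is disjoint
from those already kept. Let $I$ index the kept balls. By disjointness,
$\sum_{i\in I}m_i\le65M$. Every $j$ has an $i(j)\in I$ with $m_{i(j)}\ge m_j$ and
$\|x_j-x_{i(j)}\|\le\sqrt{m_{i(j)}}/2$.

Approximate the $j$th Gaussian using Lemma~\ref{lem:local}, with the origin moved
to $x_{i(j)}$ and $m=m_{i(j)}$. The sum has the common denominator
$Q(x)=\prod_{i\in I}e_{32m_i}(\|x-x_i\|^2)$. Both $Q$ and the numerator have
degree at most $64\cdot65M$.

To bound the error, fix $x$ and let $\ell_j=\|x-x_{i(j)}\|+\sqrt{m_{i(j)}}$. With
$m=m_{i(j)}$ and $t=\max\{2,\|x-x_{i(j)}\|/\sqrt m\}$, we have
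$\ell_j\le2t\sqrt m$. Since $m\ge65$, the $j$th error is at most:
\[
4t^{-m}\le1024\,m^22^{-m}\,\ell_j^{-4}\le\tfrac14\ell_j^{-4}.
\]
Every $l$ with $\ell_l\le\ell_j$ has $\|x-x_l\|\le\ell_j$, and hence
$\|x_l-x_j\|\le2\ell_j$. The integer $m'=\lceil64\ell_j^2\rceil$ exceeds $m_j$,
so the number of such $l$ is at most $n(j,m')<m'/65\le\ell_j^2$. The $a$th
smallest of the numbers $\ell_j^2$ is therefore at least $a$, and the total error
is at most $\frac14\sum_aa^{-2}<\frac12$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:degree}]
Rescale so that $2\sigma^2=1$, and apply Lemma~\ref{lem:rational} to the function
$g$ of Lemma~\ref{lem:perceptron}. Then $P$ has sign $y$ on $S$.

For the lower bound, take $n=\lceil1/\gamma^2\rceil-1$ points on a line with
alternating labels. As $\sigma\to0$ the Gram matrix tends to the identity, and
the margin tends to $n^{-1/2}>\gamma$. A separating polynomial has at least $n-1$
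roots.
\end{proof}

Theorem~\ref{thm:degree} also says something about data which is not separable.
Let $v^*$ minimize $\frac\lambda2\|v\|^2$ plus the average hinge loss, with
optimal value $p^*$. Then $\|v^*\|^2\le2/\lambda$, and all but a $2p^*$ fraction
of the examples have $y(x)\inner{v^*,\phi(x)}\ge1/2$. Hence some classifier on the
Taylor features of degree $O(1/\lambda)$ has training error at most $2p^*$.

\section{Projected Taylor Features}\label{sec:projected}

The number of Taylor features is exponential in the degree. We can avoid this by
using only monomials in two random projections at a time:
\begin{equation}\label{eq:projected}
\inner{\omega_i,x}^a\inner{\omega_j,x}^b,\qquad
1\le i,j\le J,\quad0\le a\le6k/\gamma^2,\quad0\le b<k,
\end{equation}
where $\omega_1,\dots,\omega_J$ are independent standard Gaussian vectors. The
span of these features is invariant under shifts and dilations.

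\begin{theorem}\label{thm:projected}
Let $1\le\nz\le d$. There are $J=O(\nz\gamma^{-4}L)$ and
$k=O(\nz\gamma^{-4}L^{3/2})$ such that, with probability at least $1/2$, the
features \eqref{eq:projected} separate every $\gamma$-separable data set whose
points have at most $\nz$ nonzeros.
\end{theorem}

The number of features, and the cost of computing them, is
$O(\nz^4\gamma^{-18}L^5)$. We have not tried to optimize the exponents. In the
proof, the second projection supplies a local Fourier approximation to each
Gaussian, and the first suppresses that approximation where it is inaccurate.

\begin{proof}
By dilation we may take $\sigma=1$. Write
$K(z)=e^{-\|z\|^2/2}=\E\cos\inner{\omega_1,z}$. Let
$M=\lfloor3/\gamma^2\rfloor$, let $J=\lceil C\nz M^2L\rceil$ for a large constant
$C$, and set:
\begin{gather*}
\epsilon=\frac1{4M},\qquad\theta=\frac1{4M^2},\qquad
\Delta=\sqrt{2\log(1/\epsilon)},\\
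A=2\sqrt{\nz\log(20Jd)},\qquad\rho=2A\Delta,\qquad
k=\lceil6eA\rho/\theta\rceil.
\end{gather*}
With probability at least $1/2$, the following hold for all $z$ with at most
$2\nz$ nonzeros:
\begin{itemize}
\item[(a)] $|\inner{\omega_j,z}|\le A\|z\|$ for every $j$.
\item[(b)] $|K(z)-\frac1J\sum_j\cos\inner{\omega_j,z}|\le\epsilon$ if
$\|z\|\le3\rho/\theta$.
\item[(c)] Fewer than $J/M^2$ indices $j$ have
$|\inner{\omega_j,z}|<\theta\|z\|$.
\end{itemize}
Indeed, (a) holds when all coordinates of the $\omega_j$ are at most
$\sqrt{2\log(20Jd)}$ in absolute value, which has probability at least $0.9$.
Given (a), it suffices to check (b) with error $\epsilon/2$ on a net of mesh
$\epsilon/4A$, and (c) with threshold $2\theta$ on a net of unit vectors of mesh
$\theta/A$, within each coordinate subspace of dimension $\min\{2\nz,d\}$. These
nets have $e^{O(\nz L)}$ points in all. At one point, each condition fails with
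probability $e^{-\Omega(J/M^2)}$. For (b) this is Hoeffding's inequality. For (c)
it is the Chernoff bound, since a standard Gaussian lies in $[-2\theta,2\theta]$
with probability at most $0.4/M^2$.

Take $g$ from Lemma~\ref{lem:perceptron}, with at most $M$ centers $x_i$. By (c),
some $\omega\in\{\omega_1,\dots,\omega_J\}$ satisfies
$|\inner{\omega,x_i-x_l}|\ge\theta\|x_i-x_l\|$ for all $i,l$. Fix $x\in S$ and a
center $x_i$, and put $z=x-x_i$ and $t=\inner{\omega,z}$. Since $|g(x)|\ge1$,
some center $x_l$ is within $\Delta$ of $x$. Therefore:
\begin{equation}\label{eq:tz}
|t|\ge\theta(\|z\|-\Delta)-A\Delta\ge\theta\|z\|-\rho.
\end{equation}
Let $\chi(t)=1/(1+(t/\rho)^{2k})$. Let $p(z)$ be the average in (b), with the
cosine replaced by its Taylor polynomial of degree $k-1$. By Taylor's theorem,
(a) and \eqref{eq:tz}, this replacement changes the average by at most:
\begin{equation}\label{eq:coserr}
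\left(\frac{eA\|z\|}{k}\right)^k\le\left(\frac{|t|+\rho}{6\rho}\right)^k.
\end{equation}
We claim that $|\chi(t)p(z)-K(z)|\le3\epsilon$. Note that $2^{-k}\le\epsilon$.

If $|t|\le2\rho$, then $\|z\|\le3\rho/\theta$ by \eqref{eq:tz}, so
$|p(z)-K(z)|\le2\epsilon$ by (b) and \eqref{eq:coserr}. Moreover
$(1-\chi(t))K(z)\le\epsilon$: either $\|z\|\ge\Delta$ and $K(z)\le\epsilon$, or
$|t|\le\rho/2$ and $1-\chi(t)\le4^{-k}$. If instead $|t|>2\rho$, then
$\|z\|>\Delta$ by (a), so $K(z)\le\epsilon$. In this case \eqref{eq:coserr} gives
$|\chi(t)p(z)|\le(\rho/|t|)^{2k}(1+(|t|/4\rho)^k)\le2\epsilon$. This proves the
claim.

It follows that $\sum_iy(x_i)\chi(\inner{\omega,x-x_i})p(x-x_i)$ is within $3/4$
of $g$ on $S$, and so has sign $y$ there. Multiplying by the positive polynomial
$\prod_i1/\chi(\inner{\omega,x-x_i})$ gives a linear combination of the features
\eqref{eq:projected}.
\end{proof}

\section{The Optimal Number of Features}\label{sec:number}

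We now allow arbitrary features, and ask only how many are needed.

\begin{theorem}\label{thm:number}
Let $\Omega\subset\R^d$ be bounded, with nonempty interior. Let $D^*$ be the
smallest $D$ for which one map $\psi:\Omega\to\R^D$ separates every
$\gamma$-separable data set in $\Omega$. Then:
\[
\frac{d}{32\gamma^2}\le D^*\le O\!\left(\frac{d}{\gamma^2}\log^5\frac{2d}{\gamma}\right).
\]
\end{theorem}

The upper bound has three steps. We first reduce to bandwidths which are powers
of two. We then construct a map for one bandwidth, with no dependence on the
radius. Finally, we add together the maps for infinitely many bandwidths, at
almost no cost in dimension.

\paragraph{Discretizing the Bandwidth}
It is convenient to pass to the Cauchy kernel
$\kappa_\tau(x,x')=(1+\|x-x'\|^2/\tau^2)^{-1}$. Its feature map $\phi$ is
$(\sqrt2/\tau)$-Lipschitz.

\begin{lemma}\label{lem:cauchy}
If $S$ has margin at least $\gamma$ under $K_\sigma$, and
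$\sqrt2\sigma\le\tau\le2\sqrt2\sigma$, then it has margin at least
$\beta=c\gamma/\sqrt{\log(1/\gamma)}$ under $\kappa_\tau$, where $c\in(0,1)$ is
an absolute constant.
\end{lemma}
\begin{proof}
Rescale so that $2\sigma^2=1$ and $\tau\in[1,2]$. For an aligned $\mu$ with
$\|\mu\|_1=1$, let $h(a)=\sum_{x,x'}\mu(x)\mu(x')e^{-a\|x-x'\|^2}$. Then
$h\ge0$ on $(0,\infty)$ and $h(1)\ge\gamma^2$. With $I=[\frac12,\frac32]$:
\[
\|\phi(\mu)\|^2=\int_0^\infty\tau^2e^{-\tau^2a}h(a)\,da\ge e^{-6}\int_Ih.
\]
The function $h$ is entire, and $|h|\le1$ on the right half plane, so its Taylor
coefficients at $1$ are bounded by $1$. Hence there is a polynomial $p$ of degree
at most $n$ with $h\le p\le h+2^{1-n}$ on $I$. The trigonometric polynomial
$\sin^2(s)\,p(1+\frac12\cos s)$ is nonnegative and has degree at most $n+2$.
Each of its Fourier coefficients is bounded by its mean, which is at most
$\int_Ip$. Evaluating at $s=\pi/2$ gives:
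\[
\gamma^2\le p(1)\le(2n+5)\left(\int_Ih+2^{1-n}\right).
\]
Take $n=O(\log(1/\gamma))$ with $(2n+5)2^{1-n}\le\gamma^2/2$, and use
\eqref{eq:dual}.
\end{proof}

For the rest of the upper bound, distances between sets and diameters of sets are
measured in the $\ell_\infty$ norm. The next lemma says that distant parts of a
data set share a common budget.

\begin{lemma}\label{lem:budget}
Let $S$ have margin at least $\beta$ under $\kappa_\tau$, and put $M=2/\beta^2$
and $\Delta=\sqrt2\tau/\beta$. If nonempty subsets of $S$ at mutual distances at
least $\Delta$ have margins $\beta_i$, then $\sum_i\beta_i^{-2}\le M$. In
particular, $S$ can be partitioned into at most $M$ parts of diameter at most
$2\Delta$.
\end{lemma}
\begin{proof}
Let $\mu_i$ attain \eqref{eq:dual} on the $i$th subset. Put
$m=\sum_i\beta_i^{-2}$ and $\mu=\frac1m\sum_i\beta_i^{-2}\mu_i$. Kernel values
between different subsets are at most $\beta^2/2$, so
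$\beta^2\le\|\phi(\mu)\|^2\le1/m+\beta^2/2$. For the last statement, apply this
to the single points of a maximal $\Delta$-separated subset, each of which has
margin $1$.
\end{proof}

\paragraph{One Bandwidth}
Let $T=3d$. For a width $w>0$ and $j\in\{0,\dots,T-1\}$, the \emph{cells} of grid
$j$ are the cubes
\[
w(j+1)\mathbf1+Twz+[0,(T-1)w)^d,\qquad z\in\Z^d.
\]
A point $x$ lies in a cell of grid $j$ exactly when
$\lfloor x_i/w\rfloor\not\equiv j\pmod T$ for all $i$. We will use three
immediate facts:
\begin{itemize}
\item[(G1)] Two points in the same cell are at distance less than $Tw$.
\item[(G2)] A set of diameter at most $w$ meets at most one cell of each grid.
\item[(G3)] A finite set of diameter at most $w$ lies in a \emph{box}
$wz+[0,2w)^d$ with $z\in\Z^d$. Every box lies inside a cell in at least
$T-2d=d$ of the grids.
\end{itemize}
We also need the escape theorem of \citet{Gordon88}, in the following form. Let
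$V$ be a closed set of unit vectors in $\R^n$, and let
$W=\E\max_{v\in V}\inner{g,v}$ for a standard Gaussian vector $g$. If
$W<\sqrt{N/2}$, then the null space of an $N\times n$ standard Gaussian matrix
meets $V$ with probability at most $\exp(-(\sqrt{N/2}-W)^2/2)$.

\begin{lemma}\label{lem:onescale}
For $0<\beta\le1\le\tau$, there is a map $\Phi:\Z^d\to\R^{D_0}$, with
$D_0=O(d\beta^{-2}\log^3(2d\tau/\beta))$, which separates every data set in
$\Z^d$ having margin at least $\beta$ under $\kappa_\tau$.
\end{lemma}

The map has several stages. Early stages can treat many clusters independently,
but only if they are easy to separate. Later stages treat fewer and harder
clusters.

\begin{proof}
Take $M$ and $\Delta$ from Lemma~\ref{lem:budget}. For $s=0,1,\dots$ define:
\[
n_s=(2/3)^sM,\qquad w_s=(3T)^s\lceil2\Delta\rceil,\qquad
\eta_s^2=\frac{n_s}{6M},\qquad
b_s=\left\lceil\frac{C\log(Tw_s)}{\eta_s^2}\right\rceil,
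\]
where $C$ is a large constant. There is one stage for each $s$ with $n_s\ge1$,
and it uses the grids of width $w_s$.

Fix a stage. For each grid $j$ and each $a\in\{1,\dots,b_s\}$, independently draw
a centered Gaussian process $\xi_{j,a}$ with covariance $\kappa_\tau$ on the
lattice points of one cell. Copy it to the other cells of that grid by
translation, and set it to zero outside the cells. We claim that the following
holds with positive probability:
\begin{itemize}
\item[$(*)$] If $\mu\ne0$ is supported on the lattice points of a box $B$, and
$\xi_{j,a}(\mu)=0$ for all $a$ and all grids $j$ having a cell which contains
$B$, then $\|\phi(\mu)\|<\eta_s\|\mu\|_1$.
\end{itemize}
By (G3) and the shift invariance of the kernel, at least $N=db_s$ of these
processes are, on $B$, independent copies of $\inner{g,\phi(\cdot)}$. Let $V$
consist of the vectors $\phi(\mu)/\|\phi(\mu)\|$ with $\mu$ supported on
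$B\cap\Z^d$, $\|\mu\|_1=1$ and $\|\phi(\mu)\|\ge\eta_s$. Then:
\[
W\le\eta_s^{-1}\,\E\max_{x\in B\cap\Z^d}|\inner{g,\phi(x)}|
\le\eta_s^{-1}\sqrt{2\log(2(2w_s)^d)}.
\]
For large $C$, the escape theorem shows that $(*)$ fails for $B$ with probability
less than $T^{-d}$. By periodicity only $T^d$ boxes need be considered, which
proves the claim. Fix processes satisfying $(*)$.

Number the cells of grid $j$ by distinct positive integers, and let $\iota_j(x)$
be the number of the cell containing $x$ (or $1$ if there is none). The features
of stage $s$ are:
\[
\iota_j(x)^p\,\xi_{j,a}(x),\qquad0\le j<T,\quad1\le a\le b_s,\quad
0\le p<\lfloor n_s\rfloor.
\]
There are $O(dM\log(Tw_s))$ of them. There are $O(\log M)$ stages, and
$\log(Tw_s)=O(\log^2(2d\tau/\beta))$, which gives the stated $D_0$.

Suppose that $S$ has margin at least $\beta$, but $\Phi(\mu)=0$ for a nonzero
aligned $\mu$. Replace $S$ by the support of $\mu$. We show by induction that $S$
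has a partition into at most $n_s$ parts of diameter at most $w_s$. This is a
contradiction once $n_s<1$. The case $s=0$ is Lemma~\ref{lem:budget}.

Take such a partition at stage $s$. By (G2), $S$ meets at most
$\lfloor n_s\rfloor$ cells of each grid. Since a Vandermonde matrix is
invertible, $\Phi(\mu)=0$ implies that the sum of $\mu(x)\xi_{j,a}(x)$ over each
single cell of grid $j$ is zero. Call two parts \emph{neighbors} if their
distance is less than $Tw_s$. If a part $P$ has no neighbor, then by (G1) a cell
containing $P$ contains no other point of $S$. So $(*)$ applies to the
restriction of $\mu$ to $P$, and $P$ has margin less than $\eta_s$. By
Lemma~\ref{lem:budget}, there are at most $M\eta_s^2=n_s/6$ such parts.

The remaining parts form a graph with no isolated vertex. A minimal edge cover
divides this graph into stars, each with at least two vertices. Merge each star
into one part, of diameter at most $3w_s+2Tw_s\le w_{s+1}$. The new partition has
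at most $n_s/6+n_s/2=n_{s+1}$ parts.
\end{proof}

\paragraph{All Bandwidths}
We will add up rescaled copies of $\Phi$ with rapidly decreasing weights. At any
given scale, the finer copies are negligible. The coarser copies take only a few
values on the data, and so can be projected away.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:number}]
Take $\beta$ from Lemma~\ref{lem:cauchy}, and put $M=2/\beta^2$ and
$A=\lceil8T\sqrt d/\beta\rceil$. Let $\Lambda=2^q$ be the smallest power of two
which is at least $4A/\beta$. Let $\Phi$ be the map of Lemma~\ref{lem:onescale}
for $\tau=A$ and margin $\beta/2$.

Every $\gamma$-separable set has margin at least $\beta$ under $\kappa_\tau$ for
some $\tau\in2^{\Z}$. If it contains both labels, then $\tau$ is bounded above in
terms of $\Omega$ and $\beta$, because $\phi$ is $(\sqrt2/\tau)$-Lipschitz. Sets
with one label are separated by a constant feature. The relevant values of $\tau$
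are thus covered by $q$ sequences of the form $\tau_n=\tau_0\Lambda^{-n}$,
$n\ge0$. For each sequence we construct a map of dimension
$D=D_0+\lfloor TM\rfloor$. Concatenating these gives
$qD+1=O(d\beta^{-2}L^4)=O(d\gamma^{-2}L^5)$ features.

Fix a sequence, and let $w_n=\tau_n/A$. Among the grids of width $w_n$, take the
first which has a cell containing $x$, and let $\pi_n(x)\in w_n\Z^d$ be the lower
corner of that cell. Then $\|\pi_n(x)-x\|_\infty\le Tw_n$. By (G2), $\pi_n$ takes
at most $T$ values on any set of diameter at most $w_n$. For every $x\in\Omega$,
choose points $x^{(n)}\in w_n\Z^d$ such that:
\begin{equation}\label{eq:chain}
x^{(n)}=\pi_n(x^{(n+1)}),\qquad\|x^{(n)}-x\|_\infty\le2Tw_n\qquad(n\ge0).
\end{equation}
Chains of any finite length are obtained by applying $\pi_N,\pi_{N-1},\dots,\pi_0$
to $x$. Each $x^{(n)}$ has finitely many possible values, so an infinite chain
exists by K\"onig's lemma. Starting from $\psi_{-1}=0$, define:
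\[
\psi_n(x)=\psi_{n-1}(x)+\lambda_nG_n\Phi(x^{(n)}/w_n),
\]
where $\lambda_n>0$ and $G_n$ is a $D\times D_0$ matrix. By \eqref{eq:chain},
$\psi_n(x)$ depends only on $x^{(n)}$, so $\psi_n$ has finite range on $\Omega$.
We may therefore choose $G_n$ to be injective, with a range which meets the span
of any $\lfloor TM\rfloor$ values of $\psi_{n-1}$ only at zero. A generic matrix
has these properties.

We claim that $\psi_n$ separates every $S\subset\Omega$ with margin at least
$\beta$ under $\kappa_{\tau_n}$. Replacing $x$ by $x^{(n)}$ moves it by at most
$\beta\tau_n/4$ in the Euclidean norm, and so leaves a margin of at least
$\beta/2$. Hence there is a $u$ with $y(x)\inner{u,\Phi(x^{(n)}/w_n)}>0$ on $S$.
Next, Lemma~\ref{lem:budget} splits $S$ into at most $M$ parts. For $n\ge1$, the
points $x^{(n)}$ coming from one part form a set of diameter at most:
\[
2\sqrt2\tau_n/\beta+4Tw_n\le4\tau_n/\beta\le w_{n-1}.
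\]
So $x^{(n-1)}$, and with it $\psi_{n-1}$, takes at most $TM$ values on $S$. By the
choice of $G_n$, there is a $v$ orthogonal to all these values with
$G_n^\top v=u$. Then $\inner{v,\psi_n(x)}=\lambda_n\inner{u,\Phi(x^{(n)}/w_n)}$
on $S$, which proves the claim.

Since $\psi_n$ has finite range, there is an $\epsilon_n>0$ such that every set
which it separates admits a unit vector $v$ with
$y(x)\inner{v,\psi_n(x)}\ge\epsilon_n$. Choose each $\lambda_m$, $m\ge1$, so small
that $\|\psi_m-\psi_{m-1}\|\le2^{-m-1}\min_{n<m}\epsilon_n$ on $\Omega$. Then
$\psi=\lim_m\psi_m$ is within $\epsilon_n/2$ of $\psi_n$ for every $n$, and so
separates every set which any $\psi_n$ separates.
\end{proof}

\paragraph{The Lower Bound}
The lower bound needs only one small bandwidth, and makes no continuity
assumption on $\psi$.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:number}]
Let $n=\lfloor1/(16\gamma^2)\rfloor\ge1/(32\gamma^2)$, and fix distinct interior
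points $c_1,\dots,c_n$ of $\Omega$. Let $U=-U$ be a finite set of unit vectors
such that every unit vector $v$ has $\inner{u,v}>1/2$ for some $u\in U$. Given
unit vectors $v_1,\dots,v_n$, let $S(v)$ consist of the points $c_i+\sigma u$ with
$u\in U$ and $|\inner{u,v_i}|>1/2$, labeled by the sign of $\inner{u,v_i}$.
Consider:
\[
f(x)=\sum_i\frac{\inner{v_i,x-c_i}}{\sigma}K_\sigma(x,c_i).
\]
Each summand is a first-degree Taylor feature centered at $c_i$, and has norm $1$
in the Hilbert space of $K_\sigma$. Inner products between different summands
are $\sigma^2$ times mixed derivatives of $K_\sigma$ at $(c_i,c_l)$. So as
$\sigma\to0$ we have $\|f\|^2\to n$ and
$f(c_i+\sigma u)\to e^{-1/2}\inner{u,v_i}$, uniformly in $u$ and $v$. Since
$e^{-1/2}/2>1/4$, we can fix a small $\sigma$ for which every $S(v)$ lies in
$\Omega$ and has margin at least $1/(4\sqrt n)\ge\gamma$.

Let $\psi:\Omega\to\R^D$ with $D<nd$. For $z=(z_1,\dots,z_n)\in\R^{nd}$, define:
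\[
F(z)=\sum_i\sum_{u\in U}\left(\inner{z_i,u}-\tfrac12\|z_i\|\right)_+
\bigl(\psi(c_i+\sigma u)-\psi(c_i-\sigma u)\bigr).
\]
This map is continuous and odd. By the Borsuk--Ulam theorem, $F(z)=0$ for some
$z\neq0$. Take $v_i=z_i/\|z_i\|$ when $z_i\ne0$, and any unit vector otherwise.
Then $F(z)=\psi(\mu)$ for a nonzero aligned $\mu$ on $S(v)$, so $\psi$ does not
separate $S(v)$.
\end{proof}

\section{Relationship to Kernel Approximation}\label{sec:approximation}

Nothing like the above is possible if the margin must be preserved as well.
Suppose that the domain contains a segment of length $R$, and place at least
$R/2\sigma$ points on it at spacing $2\sigma$. Any two of them, given opposite
labels, have margin more than $1/2$ under $K_\sigma$. If a map into the unit ball
of $\R^D$ separates each such pair with margin $\eta$, then the images are at
mutual distances at least $2\eta$. Comparing volumes gives:
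\[
D\log(1+1/\eta)\ge\log(R/2\sigma).
\]
The same packing shows that approximating the kernel to within $1/4$ requires
$D=\Omega(\log(R/\sigma))$.

The ratio $R/\sigma$ must therefore appear in the worst-case conditioning of any
fixed-dimensional representation, although it need not appear in the degree or
the number of features. This affects the choice of solver. Finding a separator
for our features is a linear program, and its generalization follows from the VC
bound in terms of the number of features. A regularized stochastic solver, whose
guarantees depend on the margin, may still deteriorate at small bandwidths, as it
did in the experiments of \citet{CotterKeSr11}.

\section{Summary}

For the purpose of separating data, the Gaussian kernel with margin $\gamma$ can
be replaced, at all bandwidths simultaneously, by Taylor features of degree
$\Theta(1/\gamma^2)$, by $\mathrm{poly}(d/\gamma)$ polynomial features, or by an
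optimal representation with about $d/\gamma^2$ features.

These are worst-case results about what the features can represent. Our
constants are large, and we report no experiments. The map of
Theorem~\ref{thm:number} is discontinuous and uses real numbers of unbounded
precision. We do not know whether its logarithmic factors can be removed, or
whether smooth and cheaply computed features, like those of
Theorem~\ref{thm:projected}, can come close to its size.

\end{document}
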